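# The best bound from the number of equivalence classes: exact constants for transduction and induction

Claude

*Autonomous unpublished manuscript*

**Summary.** Overall Risk Minimization bounds the error on a working set through the number $N$ of equivalence classes. We determine the smallest error that any learner can guarantee from $N$, both when it sees the working set and when it does not. The labels may carry independent noise of rate $\eta$. We give two explicit bounds and prove that their leading constants are optimal, for every ratio of $\ln(1/\delta)$ to $\ln N$ and every ratio of training to working patterns. For a working set comparable to the training set, transduction is strictly better as soon as $\delta$ is polynomially small in $N$. For a much larger working set, it is better at some confidence level if and only if $\eta<1/(1+e^2)$.

## 1 Introduction

A transductive learner knows the points on which it will be tested, and an inductive learner does not. Decherchi, Gastaldo, Ridella and Zunino [1] made Vapnik's Overall Risk Minimization (ORM) bound [2] explicit and compared it with the classical inductive bound. They found an advantage for transduction on balanced samples, which disappears on unbalanced ones. Their bound, however, holds for all rules of the class at once, including rules chosen without looking at the working set. This raises a question. If the class is described only by its number of equivalence classes, what is the best possible guarantee, and how much of it comes from seeing the working set?

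The sharpest bounds of ORM type invert the hypergeometric tail [3, 4]. Tolstikhin and Lopez-Paz [5] proved noise-free lower bounds for transduction which, together with Hanneke's learner [6], show that the two paradigms have the same minimax order in terms of VC dimension. The question is therefore about constants, which those results leave open. Ben-David, Lu and Pál [7] found that knowing the input distribution saves a factor of two for thresholds on the line. Larger savings occur on restricted families of distributions [8, 9]. For finite classes the standard guarantees are Occam's bound [10] and its version with label noise [11]. To our knowledge, the optimal constant as a function of both capacity and confidence was not known for either paradigm.

Several of our tools are borrowed. The learners use multiplicative weights, as in prediction with expert advice [12], where the noise-free constant $\frac12\log_2N$ is classical. The exponent $1/(1+c)$ and the function $a(c)$ below come from Gallager's coding bound [13], and the lower bound follows the pattern of sphere-packing arguments [14]. The hard class, with a distribution that depends on the target, is that of [8, 9].

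Section 2 states the problem, Section 3 derives the bounds and proves them optimal, and Section 4 compares them. The notation is as follows.

- There are $l$ training and $k$ working patterns, and $\rho=l/k$.
- $N$ is the number of binary rules in the class, and $N_{l+k}\le N$ is the number of their equivalence classes on the complete sample.
- $h$ is the target rule. It belongs to the class.
- Each training label is flipped independently with known probability $\eta\in[0,1/2)$. For bits $x,y$, put $W_{xy}=1-\eta$ if $x=y$ and $W_{xy}=\eta$ otherwise.
- $\nu_\tau$ is the fraction of working patterns on which the prediction differs from $h$.
- $1-\delta$ is the confidence level.
- $H$ is the binary entropy and $\mathrm{KL}$ the relative entropy, both in nats.

## 2 Overall Risk Minimization and minimax error

In Setting 1 of [2] the complete sample is fixed and is split uniformly at random. In Setting 2 its points are independent and identically distributed. A guarantee for Setting 1 carries over to Setting 2, by shuffling the sample and conditioning on the result.

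A *transductive* learner sees the training pairs and all the working points, and labels the latter. An *inductive* learner sees only the training pairs and returns a function $f$ with values in $[0,1]$. Each working point $X$ then receives label 1 with probability $f(X)$, independently. This includes ordinary classifiers. Both learners may randomize, and both know the class, $l,k,\delta$ and $\eta$.

Let $\nu_{\rm tr}$ be the least $\varepsilon$ such that every class of $N$ rules has a transductive learner with $P\{\nu_\tau>\varepsilon\}\le\delta$ for all targets and all samples (in Setting 2, all distributions). Define $\nu_{\rm in}$ in the same way for inductive learners.

For $\eta=0$ the ORM argument runs as follows. A rule with $m$ errors on the complete sample makes none on the training set with probability $\binom km/\binom{l+k}m\le(1+\rho)^{-m}$. Hence, with probability $1-\delta$, every consistent rule satisfies

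$$\nu_\tau\le\frac{\ln N_{l+k}+\ln(1/\delta)}{k\ln(1+\rho)}.\tag{1}$$

Exact inversion of the hypergeometric tail has the same leading term when $m=o(k)$. As $k\to\infty$, (1) becomes Occam's bound.

The optimal bounds have a free parameter $c>0$. Throughout, $s=1/(1+c)$. For a probability vector $\theta=(\theta_0,\theta_1)$ put

$$\gamma_x(\theta)=\Big(\sum_yW_{xy}^{s}\,\theta_y^{1-s}\Big)^{1+c},\qquad A(c,\theta)=\frac{\gamma_0(\theta)+\gamma_1(\theta)}2 .$$

Hölder's inequality gives $\gamma_x\le1$. Transduction is governed by the value of $A$ at the uniform vector, and induction by its maximum:

$$a(c)=2^{-c}\big(\eta^s+(1-\eta)^s\big)^{1+c},\qquad a^*(c)=\max_\theta A(c,\theta).$$

The function $-\ln a$ is Gallager's function for the binary symmetric channel. It is concave and has positive derivative. At $c=0$ it has value $0$ and slope $\kappa=\ln2-H(\eta)$ [13, Section 5.6]. In particular $a'<0<a''$.

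Put $\beta=\frac12\ln\frac{1-\eta}\eta$. For $\eta>0$, the function $c\tanh(s\beta)=(1-s)\cdot\tanh(s\beta)/s$ increases strictly in $c$, from $0$ to $\beta$. Let $c_\eta$ be the point where it equals 1, and let $c_\eta=\infty$ if there is none. For $\eta=0$ let $c_0=1$. Thus

$$c_\eta<\infty\iff\eta<1/(1+e^2).\tag{2}$$

**Lemma 1.**

(a) *$a^*(c)=a(c)$ if and only if $c\le c_\eta$. For all $c$, $2a^*\le1+a$.*

(b) *If $\eta>0$, then $A(c,\cdot)$ has exactly one maximizer with $\theta_0\ge1/2$. It has positive entries and is continuous in $c$.*

(c) *Let $\theta$ be uniform, or a maximizer with positive entries. Then the probability distribution $Q_{xy}\propto W_{xy}^s(\theta_x\theta_y)^{1-s}$ has both marginals equal to $\theta$. With $D=\mathrm{KL}(Q\|W/2)$ and $I=\mathrm{KL}(Q\|\theta\otimes\theta)$,*

$$D+cI=-\ln A(c,\theta).\tag{3}$$

The first assertion is a case of Bonami's two-point inequality and its sharpness [15]. We prove it directly because we also need the maximizer.

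*Proof.* Let $\chi=\tanh(s\beta)$, with $\chi=1$ if $\eta=0$. Put

$$u=\tfrac{1-s}2\ln(\theta_0/\theta_1),\qquad\Psi(u)=c\,\operatorname{artanh}(\chi\tanh u).$$

The matrix $(W_{xy}^s)$ sends a vector whose entries have ratio $e^{2u}$ to one whose entries have ratio $e^{2\Psi(u)/c}$. Since

$$\frac{\partial A}{\partial\theta_x}=\frac c2\,\theta_x^{-s}\sum_yW_{xy}^s\Big(\sum_{x'}W_{x'y}^s\theta_{x'}^{1-s}\Big)^c,$$

the ratio of the two partial derivatives is $\exp\{2(\Psi(\Psi(u))-u)/c\}$. As $\Psi$ is increasing, $dA/du$ has the sign of $\Psi(u)-u$.

If $\eta>0$, then $\Psi$ is bounded and $\Psi'(u)=c\chi/(1+(1-\chi^2)\sinh^2u)$ decreases strictly for $u\ge0$. So the unique maximizer on $u\ge0$ is $0$ when $c\chi\le1$, and is the positive fixed point of $\Psi$ otherwise. Uniqueness and joint continuity of $A$ give continuity in $c$. If $\eta=0$, then $A=(\theta_0^c+\theta_1^c)/2$ and $a^*=2^{-\min(c,1)}$. This proves (b) and the first part of (a).

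The function $\gamma_1^s$ is concave in $\theta_1$ and is largest at $\theta_1=1-\eta$. So $\gamma_1\le a$ when $\theta_1\le1/2$. With $\gamma_0\le1$ and symmetry, this gives $2a^*\le1+a$.

In (c) we have $\Psi(u)=u$. This says that $\sum_xW_{xy}^s\theta_x^{1-s}=\mu\theta_y^s$ for some $\mu$ and both $y$. Hence $Q$ has normalizing constant $\mu$ and marginals $\theta$, and $A=\mu^{1+c}/2$. Substitution gives $D+cI=\ln2-(1+c)\ln\mu$, which is (3). ∎

## 3 Bound derivation

Put $R=1+\rho(1-a(c))$ and $b=2R^s-1$, and define

$$\Lambda_{\rm tr}(c)=\frac{(1+c)\ln b}{\rho},\qquad \Lambda_{\rm in}(c)=\frac{\ln\big(1+2\rho(1-a^*(c))\big)}{\rho}.$$

At $\rho=0$ we use the limits, which are $2(1-a)$ and $2(1-a^*)$.

**Theorem 3.1.** *(Explicit bounds.) For all $l,k\ge1$ and $c>0$ there are a transductive and an inductive learner which, in either setting and with probability at least $1-\delta$, satisfy respectively*

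$$\nu_\tau\le\frac{c\ln N_{l+k}+\ln(2/\delta)}{l\,\Lambda_{\rm tr}(c)},\qquad\quad \nu_\tau\le\frac{c\ln N+\ln(2/\delta)}{l\,\Lambda_{\rm in}(c)}.\tag{4}$$

*The first bound also holds for infinite classes.*

*Proof.* Consider first an auxiliary process. The $l+k$ points are visited in a fixed order. Independently at each point, the noisy label is revealed with probability $p=l/(l+k)$. Otherwise, with probability $q=1-p$, the learner must predict. Let $T$ count its errors.

The learner keeps weights $w_j$ on the rules, initially equal. In the transductive case it keeps only one rule from each equivalence class. With $\lambda=\rho\Lambda$, put

$$\Phi=e^{\lambda T}\Big(\sum_jw_j\Big/w_h\Big)^c.$$

We make $\Phi$ a supermartingale for every target $h$. At the current point, let $\theta_x$ be the share of weight on the rules with value $x$. If one share is zero, the learner predicts the other value and leaves the weights unchanged, so $\Phi$ does not change. Assume now that both shares are positive.

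*Transductive step.* If the label $y$ is revealed, multiply the weight of each rule with value $x$ by $m_y(x)=W_{xy}^s$. If the learner predicts $\hat y$, multiply it by $d_{\hat y}(x)$, which is $b$ for $x\ne\hat y$ and $1$ for $x=\hat y$. Rules that disagree with a prediction thus *gain* weight. This is where the working set is used.

We have $e^\lambda=b^{1+c}$ and $1-cs=s$. So if the target has value $x$ and the planned prediction is $\hat y$, then $\Phi$ is multiplied in expectation by

$$F(x,\hat y)=p\sum_ym_y(x)\langle\theta,m_y\rangle^c+q\,d_{\hat y}(x)\langle\theta,d_{\hat y}\rangle^c.$$

Let $\pi$ be any distribution of $x$, and put $\omega=s\pi+(1-s)\theta$. By the inequality of arithmetic and geometric means, $\langle\pi,m\rangle\langle\theta,m\rangle^c\le\langle\omega,m\rangle^{1+c}$ for every nonnegative vector $m$. By symmetry suppose $\omega_1\le1/2$, and take $\hat y=0$. Then

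$$\sum_x\pi_xF(x,0)\le p\sum_y\langle\omega,m_y\rangle^{1+c}+q\big(1+(b-1)\omega_1\big)^{1+c}.$$

The right side is convex in $\omega_1$. It equals $p+q=1$ at $\omega_1=0$, and $pa+qR=1$ at $\omega_1=1/2$. It is therefore at most 1. By the minimax theorem for the $2\times2$ game $F$, some random $\hat y$ has $\mathbb EF(x,\hat y)\le1$ for both $x$. The learner uses this prediction.

*Inductive step.* Now the weights change only when a label $y$ is revealed. The two groups of rules are then rescaled to new shares $\theta^y_0,\theta^y_1$. If the target has value $x$, a revealed label multiplies $\Phi$ in expectation by

$$K_x=\sum_{y:\,W_{xy}>0}W_{xy}\,(\theta_x/\theta^y_x)^c.$$

We claim that some choice of the new shares and some $\zeta\in[0,1]$ give

$$K_0\le1-2(1-a^*)\zeta,\qquad K_1\le1-2(1-a^*)(1-\zeta).\tag{5}$$

Each $K_x$ is convex and lower semicontinuous on the compact set of choices. So the points of $\mathbb R^2$ that dominate some pair $(K_0,K_1)$ form a closed convex subset of the nonnegative quadrant. If (5) is impossible, this set is strictly separated from the segment traced by the right sides of (5). The separating vector $\pi$ is nonnegative, and after a small perturbation it is positive. Thus for every choice

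$$\pi_0K_0+\pi_1K_1>|\pi_0-\pi_1|+2a^*\min(\pi_0,\pi_1).\tag{6}$$

Choose $\theta_x^y=(\pi_xW_{xy})^s\theta_x^{1-s}/e_y$, where $e_y$ normalizes. The left side of (6) becomes $S=\sum_ye_y^{1+c}$. With $\psi_y=e_y^{1+c}/S$, Hölder's inequality gives

$$S^s=\sum_ye_y\psi_y^{1-s}=\sum_x\theta_x^{1-s}\big(\pi_x\gamma_x(\psi)\big)^s\le\Big(\sum_x\pi_x\gamma_x(\psi)\Big)^s.$$

Since $\gamma_x\le1$ and $\gamma_0+\gamma_1\le2a^*$, this contradicts (6). The claim follows.

The learner predicts 1 with probability $\zeta$. Let $\epsilon$ be its error probability at this point. By (5), the expected factor on $\Phi$ is at most

$$p\big(1-2(1-a^*)\epsilon\big)+q\big(1+(e^\lambda-1)\epsilon\big)=1.$$

*Return to a split of fixed size.* Draw $B$ from $\mathrm{Bin}(l+k,p)$ conditioned on $B\le l$, and reveal a uniformly random $B$-subset of the training set. The revealed set then has the law of the auxiliary process conditioned on at most $l$ labels being revealed. That event has probability at least $1/2$, because an integer mean of a binomial law is a median [16]. Every working point is unrevealed, and $\Phi\ge e^{\lambda T}$. Hence

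$$\mathbb E\,e^{\lambda k\nu_\tau}\le2N^c,$$

with $N_{l+k}$ in place of $N$ for transduction. Since $\lambda k=l\Lambda$, Markov's inequality gives (4).

It remains to check that the second learner is inductive. Order the points by independent uniform tags in $[0,1]$. The prediction probability at a working point depends only on that point, its tag and the tagged training data. Averaging over its tag defines $f$. ∎

The next theorem is the main result. It shows that both bounds in (4) are optimal.

**Theorem 3.2.** *(Optimality.) Fix $\eta\in[0,1/2)$. Let $N\to\infty$ with $\limsup\delta<1$ and*

$$\frac{\ln N}l\to0,\qquad\frac lk\to\rho\in[0,\infty),\qquad\frac{\ln(1/\delta)}{\ln N}\to\xi\in[0,\infty).$$

*Then, in either setting,*

$$\frac{l\,\nu_{\rm tr}}{\ln N}\to C_{\rm tr}:=\inf_{c>0}\frac{c+\xi}{\Lambda_{\rm tr}(c)},\qquad \frac{l\,\nu_{\rm in}}{\ln N}\to C_{\rm in}:=\inf_{c>0}\frac{c+\xi}{\Lambda_{\rm in}(c)}.$$

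*Proof.* Theorem 3.1 gives the upper bounds. It suffices to prove the lower bounds in Setting 2. From now on $\rho$ denotes the limit, and $G=\ln N$.

Put $\varphi(u)=u\ln u-u+1\ge0$. We use the following consequence of Stirling's formula. Suppose that a fixed number of cells of a multinomial law have means $(\mu_i+o(1))G$, with $\mu_i>0$, and that $G$ is negligible compared with the number of trials. Then prescribed counts $(u_i\mu_i+o(1))G$ in those cells have probability

$$N^{-\sum_i\mu_i\varphi(u_i)+o(1)}.\tag{7}$$

Fix $c>0$ and $\theta$. For transduction, $\theta$ is uniform. For induction, it is a maximizer of $A(c,\cdot)$ with positive entries. Write $A=A(c,\theta)$, and take $Q,D,I$ from Lemma 1. We also allow $c=0$, with $\theta$ uniform, $A=1$, $Q=W/2$, $D=0$ and $I=\kappa$.

*The hard problem.* Fix $z>0$ and put $\alpha=zG/l$. The domain is $\{0,1\}^N$ together with one extra point, at which all rules vanish. On the cube, rule $j$ is the $j$-th coordinate. The target $J$ is uniform on $\{1,\dots,N\}$.

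A random point is *active*, meaning that it lies in the cube, with probability $\alpha$. The coordinates of an active point are independent. Coordinate $J$ is a fair bit, and the others have law $\theta$. A lower bound on the failure probability averaged over $J$ holds for at least one value of $J$.

*The training set.* Let $U_{xy}$ count the active training points with target value $x$ and observed label $y$. Its mean is $zGW_{xy}/2$. For $c>0$, let $\mathcal E$ be the event that $U_{xy}=\lfloor zAQ_{xy}G\rfloor$ for all $x,y$. Cells with $W_{xy}=0$ are always empty and can be ignored. By (7) and (3),

$$P(\mathcal E)=N^{-zr_0+o(1)},\qquad r_0=\varphi(A)+AD=1-A-cAI.$$

For $c=0$, let $\mathcal E$ be the event that all four counts are within $G^{2/3}$ of their means. Then $P(\mathcal E)\to1$.

Condition on a table $U$ in $\mathcal E$. Let $\mathcal J$ be the set of rules whose own table of values against labels, on the active training points, equals $U$. Put $M=|\mathcal J|$. The likelihood of the training data under target $j$ depends on $j$ only through its table. So, given the training data and $U$, the target is uniform on $\mathcal J$.

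Given $J$ and the labels, each other rule lies in $\mathcal J$ independently with probability

$$\prod_y\binom{U_{0y}+U_{1y}}{U_{1y}}\theta_0^{U_{0y}}\theta_1^{U_{1y}}=N^{-zAI+o(1)}.$$

If $zAI<1$, it follows that $M\ge N^{1-zAI-o(1)}$ with probability tending to 1.

*The working set.* We now find numbers $g\ge AI$, $r\ge r_0$ and $t$ such that, whenever $zg<1$, every learner has

$$P\{l\nu_\tau\ge(zt-o(1))G\}\ge N^{-zr-o(1)}.\tag{8}$$

For $c=0$ the probability in (8) will tend to 1.

Consider first an inductive learner. Let $\Delta_j$ be the mean of $f$ under $\theta^{\otimes N}$ given that coordinate $j$ is 1, minus its mean given that coordinate $j$ is 0. Under target $j$, the error probability of $f$ is at least $\alpha(1-\Delta_j)/2$. Bessel's inequality for the standardized coordinates gives $\theta_0\theta_1\sum_j\Delta_j^2\le1$. Since $J$ is uniform on $\mathcal J$ and $M\to\infty$, the error probability is at least $(1-o(1))\alpha/2$ with conditional probability tending to 1.

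Given $f$ and $J$, the number of working errors is binomial. If $\rho c=0$, the law of large numbers applies, because $k\alpha\to\infty$. It gives (8) with

$$(g,r,t)=(AI,\ r_0,\ 1/2).\tag{9}$$

If $\rho c>0$, put $E=1+2\rho(1-A)$. The number of errors dominates a binomial variable of mean $(z/(2\rho)+o(1))G$. Applying (7) at $E$ times that mean gives (8) with

$$(g,r,t)=\Big(AI,\ r_0+\frac{\varphi(E)}{2\rho},\ \frac E2\Big).\tag{10}$$

Consider next a transductive learner. Since $\theta$ is uniform, the working points are independent of $J$ and of the training data. So $J$ remains uniform on $\mathcal J$ after they are seen. Suppose that at least $v$ of them are active. On the first $v$, the rules of $\mathcal J$ give $M$ independent uniform vectors, which we write with entries $\pm1$.

If $\rho c=0$, we may take $v=(1-o(1))k\alpha$, with probability tending to 1. Let $\Sigma$ be the Gram matrix of the $M$ vectors. For any vector of predictions, the average over $\mathcal J$ of its squared inner product with a rule is at most $v\|\Sigma\|_F/M$. Also $\mathbb E\|\Sigma\|_F^2\le Mv^2+M^2v$. So the inner product with the target, divided by $v$, has mean square at most $\sqrt{1/M+1/v}\to0$. The learner therefore makes at least $(1/2-o(1))v$ errors with conditional probability tending to 1, and (9) holds again.

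If $\rho c>0$, take $v=\lfloor zRG/\rho\rfloor$. By (7), exactly $v$ working points are active with probability $N^{-z\varphi(R)/\rho+o(1)}$. Put

$$\sigma=\frac b{1+b},\qquad K=\ln2-H(\sigma)=\sigma\ln b-s\ln R.$$

A uniform vector differs from a fixed one in at least $\sigma v$ places with probability $P_v=N^{-zRK/\rho+o(1)}$. Apply the Chernoff bound and a union bound over the $2^v$ prediction vectors. Except with probability $2^ve^{-MP_v/8}$, *every* prediction vector is that far from at least $MP_v/2$ rules of $\mathcal J$.

If $z(AI+RK/\rho)<1$, then $MP_v$ is at least a positive power of $N$, while $v=O(\ln N)$. The exceptional probability then tends to 0. Outside the exceptional event, the learner makes at least $\sigma v$ errors with conditional probability at least $P_v/2$. This gives (8) with

$$(g,r,t)=\Big(AI+\frac{RK}\rho,\ r_0+\frac{\varphi(R)+RK}\rho,\ \sigma R\Big).\tag{11}$$

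In each of (9)–(11), substituting $r_0=1-A-cAI$ yields

$$cg+r=\Lambda(c)\,t.\tag{12}$$

For (10), the left side is $E\ln E/(2\rho)$. For (11), it is $R(\ln R+(1+c)K)/\rho=\sigma R(1+c)(\ln b)/\rho$.

*Choice of parameters.* Let $0<\epsilon<1$. If $\xi=0$, take $c=0$ and $z=(1-\epsilon)/\kappa$. The probability in (8) tends to 1, and $zt=(1-\epsilon)/(2\kappa)$. Since $\Lambda(c)/c\to2\kappa$ as $c\to0$, we have $C\le1/(2\kappa)$. So $zt\ge(1-\epsilon)C$.

If $\xi>0$, move $(c,\theta)$ along a continuous path starting at $c=0$.

- For transduction, let $c\to\infty$ with $\theta$ uniform.
- For induction with $\eta>0$, let $c\to\infty$ along the maximizer of Lemma 1(b).
- For induction with $\eta=0$, raise $c$ to 1 with $\theta$ uniform, and then let $\theta_1\to0$. This is allowed because every $\theta$ is a maximizer at $c=1$.

Along each path, $g$ and $r$ are continuous. Also $g>0$, because $Q$ is not a product distribution. At the start, $r=0$.

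At the far end, $g\to0$. On the first two paths, (3) gives $AI\le-A(\ln A)/c\to0$, and $b\to1$ gives $K\to0$. On the third, $I=H(\theta_1)\to0$. Meanwhile $r\ge\varphi(A)$ stays away from 0, because $A\le(1+a(1))/2<1$ for $c\ge1$.

Hence $r/g=\xi$ at some point with $c>0$. There, take $z=(1-\epsilon)/g$. The probability in (8) is at least $N^{-(1-\epsilon)\xi-o(1)}$, which eventually exceeds $\delta$. By (12),

$$zt=(1-\epsilon)\frac{c+\xi}{\Lambda(c)}\ge(1-\epsilon)C.$$

Letting $\epsilon\to0$ completes the proof. ∎

## 4 Valuation and numerical results

The two paradigms can now be compared through their optimal errors.

**Corollary 4.1.** *We always have $C_{\rm tr}\le C_{\rm in}\le2C_{\rm tr}$. Moreover:*

(a) *If $\xi=0$, in particular at fixed confidence, then $C_{\rm tr}=C_{\rm in}=1/(2\kappa)$ for every $\rho$.*

(b) *If $\xi>0$ and $\rho>0$, then $C_{\rm tr}<C_{\rm in}$ for every $\eta$.*

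(c) *If $\rho=0$, then $C_{\rm tr}<C_{\rm in}$ if and only if*

$$\eta<\frac1{1+e^2}\qquad\text{and}\qquad\xi>\frac{1-a(c_\eta)}{|a'(c_\eta)|}-c_\eta .$$

(d) *If $\eta=0$, the ORM bound (1) is asymptotically optimal among inductive learners if and only if*

$$\xi\ge(1+1/\rho)\log_2(1+\rho)-1,$$

*where the right side is $\log_2e-1$ at $\rho=0$. Also $C_{\rm in}/C_{\rm tr}\to2$ as $\xi\to\infty$.*

*Proof.* Let $\rho>0$. Strict convexity gives

$$b^{1+c}>2\Big(\frac{1+b}2\Big)^{1+c}-1=1+2\rho(1-a),$$

so $\Lambda_{\rm tr}>\Lambda_{\rm in}$. Also $b\le R^{2s}$, and $R\le1+2\rho(1-a^*)$ by Lemma 1(a). So $\Lambda_{\rm tr}\le2(\ln R)/\rho\le2\Lambda_{\rm in}$. The weak inequalities pass to $\rho=0$.

For $\xi>0$ the infima are attained, because $(c+\xi)/\Lambda(c)$ diverges at both ends of $(0,\infty)$. This gives (b). Part (a) follows from the case $\xi=0$ in the proof of Theorem 3.2.

For (c), the derivative of $(c+\xi)/(1-a)$ has the sign of $(1-a)/|a'|-c-\xi$. This expression increases strictly in $c$, since its derivative is $(1-a)a''/a'^2$. So the transductive minimizer is unique. By Lemma 1(a), the two constants agree exactly when that minimizer is at most $c_\eta$. Now apply (2).

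For (d), $\Lambda_{\rm in}$ is concave on $(0,1]$ and constant afterwards, and $c=1$ gives the constant of (1). This choice is optimal exactly when $\Lambda_{\rm in}(1)\le(1+\xi)\Lambda_{\rm in}'(1^-)$, which is the stated condition. Finally, $C/\xi\to1/\sup\Lambda$ as $\xi\to\infty$. The supremum is $\ln(1+\rho)/\rho$ for induction and twice that for transduction. ∎

For $k=l$ the threshold in (d) is $\delta=1/N$. The table gives the coefficient of $(\ln N)/l$ for $k=l$, $\eta=0$ and $\delta=N^{-\xi+o(1)}$.

| $\xi$ | 0 | 0.1 | 1 | 10 | 100 |
|---|---|---|---|---|---|
| Explicit bound of [1] | 2 | 2.2 | 4 | 22 | 202 |
| Hypergeometric inversion, as in (1) | 1.44 | 1.59 | 2.89 | 15.9 | 146 |
| Optimal induction, $C_{\rm in}$ | 0.72 | 1.25 | 2.89 | 15.9 | 146 |
| Optimal transduction, $C_{\rm tr}$ | 0.72 | 1.23 | 2.68 | 11.1 | 80.8 |

The case $\rho=0$ also determines the error over the whole population.

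**Corollary 4.2.** *Let $N,l,\delta$ be as in Theorem 3.2, and measure a function $f$ by its probability of disagreeing with $h$ on a fresh point. With the constants taken at $\rho=0$, the minimax error is $(C_{\rm in}+o(1))(\ln N)/l$ for supervised learners. It is $(C_{\rm tr}+o(1))(\ln N)/l$ for semi-supervised learners that know the input distribution.*

*Proof.* Choose $k\ge l^2$ so large that the working error of any given $f$ is within $1/l$ of its population error, except with probability $\delta/l$. Changes of this size in the error and in $\delta$ do not affect Theorem 3.2. This proves the supervised statement. It also proves the semi-supervised lower bound, since the hard transductive problem has a single input distribution.

For the semi-supervised upper bound, note that the rules cut the domain into at most $2^N$ cells. Draw $k$ points and label them with the transductive learner. On each cell, let $f$ be the fraction of its drawn points that were labelled 1, or 0 if there are none. The population error of $f$ differs from $\nu_\tau$ by at most the $\ell_1$ distance between the empirical and true cell frequencies. For large $k$ this distance is at most $1/l$, except with probability $\delta/l$. ∎

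In particular, Occam's bound $\ln(N/\delta)/l$ has the optimal supervised constant exactly when $\xi\ge\log_2e-1\approx0.443$.

## 5 Conclusions

We have found the best first-order guarantee that the number of equivalence classes can give, with and without access to the working set. At fixed confidence the two guarantees coincide, and for noise-free balanced samples both are half the hypergeometric ORM bound. At polynomially small $\delta$, a working set comparable to the training set always helps, by a factor of at most two. Unlimited unlabelled data improve the worst-case constant for the population error only when the noise rate is below $1/(1+e^2)\approx0.119$.

These statements concern the worst class of a given size, and particular classes can be much easier. The learners keep one weight per rule or equivalence class, so they are not efficient for large classes. We have also assumed independent noise of known rate. The corresponding constants for arbitrary labels remain to be found.
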